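\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tO}{\tilde O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Adaptive Expansion Is Nearly Optimal for Sparse Interactions\\ of Nearly Gaussian Inputs, Unless Noisy Parity Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What must be given up to learn interactions without enumerating them? We study $k$-sparse multilinear polynomials of fixed degree in $d$ nearly Gaussian inputs. For two simple rules that grow features adaptively, we bound the input dependence they tolerate, the model error they tolerate, and the number of examples they need. For $k\le\sqrt d$, any algorithm that beats the better of the two bounds on any one of these counts, by more than logarithmic factors, can be used to find sparse noisy parities. In particular, the problem takes nearly linear time under the Gaussian when $k$ is polylogarithmic, yet it is as hard as noisy parity under unknown strongly log-concave densities within a factor $1\pm o(1)$ of the Gaussian, even with superpolynomially small label noise.
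\end{abstract}

\section{Introduction}

A sparse polynomial of degree $\ell$ in $d$ variables can be learned by listing all $O(d^\ell)$ monomials and running a sparse regression. This is accurate and robust, but rarely affordable. Agarwal, Beygelzimer, Hsu, Langford and Telgarsky~\cite{ABHLT} avoid the list by working in stages. A few promising monomials become parents, and only their products with base features are examined next.

They compare two rules for choosing parents. The \emph{weight heuristic} favors monomials with large fitted coefficients. The \emph{SSM heuristic}, after Sanger, Sutton and Matheus~\cite{SSM}, favors monomials that are large where the squared residual is large. They give no general analysis of either. This leaves open how much the shortcut loses, and whether some other fast algorithm would lose less.

We answer both questions for multilinear targets of fixed degree and nearly Gaussian inputs, assuming that sparse noisy parities are hard to find. Let $k$ be the number of monomials. Let $\theta$ measure how strongly each interaction is signaled by its lower-order terms, with $\theta=0$ imposing no hierarchy. Let the input density be within a factor $1\pm\eta$ of the standard Gaussian, and let $\Delta$ be the mean squared model error. Table~\ref{tab} shows the outcome. In each column, the better heuristic matches the lower bound up to logarithmic factors.

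\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
& time per example & largest $\eta$ & largest $\Delta$ & examples\\ \hline
explicit expansion & $d^\ell$ & $1$ & $\epsilon$ & $k/\epsilon$\\ \hline
weight heuristic & $kd$ & $\theta$ & $\epsilon\theta^2$ & $k/(\theta^2\epsilon)$\\
SSM heuristic & $kd$ & $1/\sqrt k$ & $\epsilon/k$ & $k^2/\epsilon^2$\\ \hline
any fast algorithm & $d^{o(\ell)}$ & $\theta+1/\sqrt k$ & $\epsilon(\theta^2+1/k)$ & the smaller of the two\\ \hline
\end{tabular}
\caption{Requirements for squared error $\epsilon$, omitting constants and logarithms. The last row is conditional on the hardness of noisy parity and holds in the parameter range of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

Three consequences for $\theta=0$ are worth stating separately. The negative half of each is conditional on noisy parity.
\begin{itemize}
\item \emph{Independence cannot be relaxed to log-concavity.} A weighted sum of $\operatorname{polylog}d$ disjoint monomials can be learned to constant error in time $d\operatorname{polylog}d$ under the Gaussian. It requires time $d^{\Omega(\ell)}$ under unknown strongly log-concave densities that are pointwise within $1\pm o(1)$ of the Gaussian.
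\item \emph{The agnostic approximation ratio is $k$, up to a logarithm.} Under Gaussian inputs, and with a fourth-moment bound on the labels, a fast algorithm attains squared loss $O(k)\cdot\mathrm{OPT}+\epsilon$. None attains $o(k/\log k)\cdot\mathrm{OPT}+\epsilon$.
\item \emph{Speed costs a square root in the rate.} With constant noise, fast algorithms have error about $k/\sqrt n$ after $n$ examples. Explicit expansion has error about $k/n$.
\end{itemize}

The main contribution is the lower bounds, which are reductions and so apply to all algorithms. The obstacle is that a real monomial reveals its variables through its magnitude, even when its sign is a hidden parity. We remove this leak by drawing the label first and then encoding it into the inputs with a feedback code. Each step of the code is hidden by a noisy parity, and its decoder is a sparse polynomial.

\paragraph{Related work.}
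The closest earlier work is by Andoni, Panigrahy, Valiant and Zhang~\cite{APVZ}. They beat the $d^{\Omega(\ell)}$ running time for independent Gaussian or uniform inputs by correlating squared labels with orthogonal polynomials, and they contrast this with the parity barrier on the Boolean cube. Our centered SSM score is a bounded version of their statistic. We show that the barrier returns after a very small change in the input distribution.

Transformed labels also help for a single monomial in correlated Gaussians~\cite{ADHV}, and for targets with a fixed number of relevant coordinates or directions~\cite{CM,JMS}. Hierarchy is a standard assumption for interaction models~\cite{BTT} and underlies the staircase property~\cite{ABBBN}. Randomly perturbing a product distribution or a Markov random field creates similar low-order signals~\cite{KST,CMM,CK}. Our perturbations are adversarial, so they do not conflict with these results. Cryptographic lower bounds are known for distribution-free learning of juntas~\cite{Vard}, and for neural networks under the Gaussian~\cite{DV}. The latter constructions round inputs to signs, which a low-degree polynomial cannot do.

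The feedback codes we use follow Schalkwijk and Kailath~\cite{SK} and the posterior matching scheme of Shayevitz and Feder~\cite{SF}. Hiding a message in pseudorandom samples is the idea of provable steganography~\cite{HLA}, which Zamir~\cite{Zam} combined with feedback coding. What is new here is that the decoder can be a sparse polynomial while the samples stay log-concave and almost exactly Gaussian.

\section{Adaptive expansion with two heuristics}

This section fixes the model, describes the algorithm and states its guarantee. The degree $\ell\ge2$ is fixed. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\ell$. All proofs are in Appendix~\ref{app}.

\subsection{The model}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. The monomials $x_A=\prod_{i\in A}x_i$ are orthonormal. For $f=\sum_Af_Ax_A$, define
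\[
I_A(f)=\sum_{S\supseteq A}f_S^2 .
\]
For $\theta\in[0,1]$, let $\cF(k,\theta)$ consist of the multilinear polynomials of degree at most $\ell$ that have at most $k$ terms and satisfy $\|f\|\le2$ and
\[
f_A^2\ge\theta^2I_A(f)\qquad\text{for every nonempty }A .
\]

The learner receives independent examples $(x,y)$ with
\begin{equation}\label{eq:model}
x\sim P,\qquad \left|\frac{dP}{d\gamma}-1\right|\le\eta\le\frac12,\qquad y=f(x)+e+\xi,\qquad f\in\cF(k,\theta).
\end{equation}
The model error $e$ may depend on $x$ arbitrarily, subject to $\E e^2\le\Delta$. The noise $\xi$ has mean zero and is independent of $(x,e)$. We assume $\E y^4\le256\cdot9^\ell$, which all our hard instances satisfy. The learner does not know $P$. The \emph{error} of a predictor $\hat f$ is $\E_P(\hat f-f)^2$.

\subsection{Algorithm description}

Let $t_0$ be the median of $|x_1|$ under $\gamma$. Let $\psi(t)$ be the multiple of $\operatorname{sign}(|t|-t_0)$ for which $\E_\gamma[x_1^2\psi(x_1)]=1$, and put $\psi_A(x)=\prod_{i\in A}\psi(x_i)$. For a current predictor $\hat f$, the weight and the SSM score of $A$ are
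\[
W_A=\hat f_A+\E\big[(y-\hat f(x))\,x_A\big],\qquad
V_A=\Cov\big((y-\hat f(x))^2,\ \psi_A(x)\big).
\]
Their estimates $\hat W_A$ and $\hat V_A$ replace each expectation by a median of means, with $\Theta(\log(dR/\delta))$ groups. Here $R$ is the number of epochs and $\delta\le1/3$ is the allowed failure probability.

Algorithm~\ref{alg} keeps the staged choice of parents from~\cite{ABHLT}. It fits on batches, and it prunes after each epoch as in iterative hard thresholding~\cite{BD}. It does not need to know $\theta$, $\eta$ or $\Delta$.

\begin{algorithm}[h]
\caption{Adaptive expansion with pruning}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ examples, sparsity $k$, and a score: $|\hat W_A|$ (weight) or $\hat V_A$ (SSM).
\STATE Set $\hat f:=0$, $K:=2^{\ell+2}k$ and $R:=\lceil\log_2n\rceil$.
\FOR{each of $R$ epochs, using $\lfloor n/R\rfloor$ fresh examples}
\STATE Set $\cP_0:=\{\emptyset\}$.
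\FOR{$a=1,\dots,\ell$}
\STATE Form the candidates $\{A\cup\{i\}:A\in\cP_{a-1},\ i\notin A\}$.
\STATE Let $\cP_a$ be the $K$ candidates of highest score, or all of them if there are fewer.
\ENDFOR
\STATE Let $\tilde f:=\sum\hat W_Ax_A$, summed over $A\in\cP_0\cup\dots\cup\cP_\ell\cup\supp\hat f$.
\STATE Let $\hat f$ consist of the $k$ terms of $\tilde f$ with the largest absolute coefficients.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A risk bound for each heuristic}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:model} and put $\tau=\sqrt{R\log(dR/\delta)/n}$. Algorithm~\ref{alg} runs in time $O(nkd)$. Each bound below holds with probability at least $1-\delta$, provided that the bound is at most $1$.
\begin{enumerate}
\item[(i)] If $\theta>0$ and $\eta\le c\theta$, the weight heuristic has error at most $C\theta^{-2}(\Delta+k\tau^2)$.
\item[(ii)] If $\eta\le c/\sqrt k$, the SSM heuristic has error at most $Ck(\Delta+\tau)$.
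\end{enumerate}
\end{theorem}

If every monomial is made a candidate, the proof of (i) gives error $C(\Delta+k\tau^2)$ for $\eta\le c$, with no hierarchy. This is the first row of Table~\ref{tab}.

The SSM heuristic needs no hierarchy, but its tolerance shrinks as the target gains terms. The tolerance of the weight heuristic does not shrink, and its guarantee is the better one on all three counts once $k\ge\theta^{-2}$. This agrees with the experiments in~\cite{ABHLT}, which favored the weight heuristic.

\section{Matching computational lower bounds}

We now show that the losses in Theorem~\ref{thm:upper} cannot be avoided by a different fast method.

\subsection{Sparse noisy parity}

In the noisy $\ell$-parity problem on $N$ variables, one sees uniform vectors $z\in\{\pm1\}^N$ labeled by $\prod_{i\in S}z_i$, with each label flipped independently with probability $1/4$. The task is to find the unknown set $S$, of size $\ell$, with probability $2/3$. Valiant's algorithm takes time about $N^{0.8\ell}$~\cite{Val}, and it is a standard conjecture that time $N^{\Omega(\ell)}$ is necessary.

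Our reductions charge unit cost for real arithmetic, and for sampling from or evaluating quantiles of explicit one-dimensional distributions. Reading an example costs $d$. A learner \emph{runs in time $T$} if $T\ge d$ bounds both its training time and the time to evaluate its predictor. The predictor need not be a polynomial.

\subsection{Results}

\begin{theorem}\label{thm:lower}
Let $C\le k\le\sqrt d$, $0\le\theta\le c$ and $0<\epsilon\le1/8$. Suppose a learner runs in time $T$ and, with probability at least $2/3$, has error at most $\epsilon$ on every instance of~\eqref{eq:model} in one of the following settings.
\begin{enumerate}
\item[(a)] \emph{Dependence.} Here $e=0$ and $\xi\sim N(0,\sigma^2)$, for any one given $\sigma\in[d^{-(\log d)/4},1]$. The distribution $P$ is $(1-\eta)$-strongly log-concave, and
\[
(\log d)^C\big(\theta+k^{-1/2}\big)\le\eta\le1/2 .
\]
\item[(b)] \emph{Model error.} Here $P=\gamma$, $\xi=0$, and $\Delta\ge C\epsilon\,(\theta^2+k^{-1}\log k)$.
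\item[(c)] \emph{Sample size.} Here $P=\gamma$, $e=0$, $\xi\sim N(0,1)$, and the learner uses at most $c\min\{k^2/\epsilon^2,\ k/(\theta^2\epsilon)\}$ examples.
\end{enumerate}
Then noisy $\ell$-parity on $\lfloor d/k\rfloor$ variables can be solved in time $O\big(T(k/\epsilon)^2\log^2d\big)$. In case (a), the same holds with $\epsilon=1/2$.
\end{theorem}

A density is $\kappa$-strongly log-concave if its product with $e^{\kappa|x|^2/2}$ is log-concave. In (a) and (b), only the running time limits the number of examples.

Under the parity conjecture, and for $\epsilon\ge1/d$, the theorem gives $T\ge d^{\Omega(\ell)-O(1)}$. When $k/\epsilon$ is polylogarithmic in $d$, the reduction preserves the exponent of the running time exactly. The proof of (a) also shows that distinguishing the hard distributions from $\gamma$ is as hard as noisy parity. So a fast learner cannot protect itself by first testing its inputs for independence.

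\subsection{Where the hard instances come from}

Take $\theta=0$. Split the variables into $J$ blocks, with $J$ of order $k$, and hide one monomial $m_j$ of degree $\ell$ in each. Draw the label $U_J\sim N(0,1)$ first. For $j=J,\dots,1$, draw block $j$ from the Gaussian tilted by $1+\lambda U_jm_j$, and set
\[
U_{j-1}=(U_j-\lambda m_j)/\alpha,\qquad \alpha=\sqrt{1-\lambda^2},\qquad \lambda\approx J^{-1/2}.
\]
Thus $U_j$ is the rescaled part of the label that is still unexplained, and the tilt nudges $m_j$ toward explaining it. At the end, the label equals $\lambda\sum_j\alpha^{J-j}m_j$ up to a negligible remainder.

The tilt changes only the sign of $m_j$. The magnitudes of all the inputs are therefore exactly independent of the label, and the signs are hidden by noisy parities.

The tilts could add up to a large change in the distribution of $x$. But once the label is integrated out, their first-order effects cancel. The leading term left in the log-density is
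\[
-\frac{\lambda^2}{2}\sum_j(m_j^2-1)(U_{j-1}^2-1),
\]
a martingale of size about $\lambda^2\sqrt J\approx k^{-1/2}$. This gives the threshold in (a). For (b) we correct the recursion so that $x$ is exactly Gaussian, which moves a discrepancy of the same size into the label.

\subsection{What remains open}

Theorem~\ref{thm:lower} treats the three requirements one at a time. If $\theta^2\ge1/k$ or $\theta^2\le\epsilon/k$, a single heuristic is best on all three. The two theorems then locate the whole boundary between easy and hard, up to logarithms. In the remaining window, which is only a constant factor wide for constant $\epsilon$, we do not determine the joint tradeoff.

Theorem~\ref{thm:upper} does not cover monomials with repeated variables. Part (a) of Theorem~\ref{thm:lower} needs some label noise, and its distribution $P$ depends on the hidden target.

\appendix
\section{Proofs and technical tools}\label{app}

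Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use three standard facts.
\begin{enumerate}
\item[(F1)] A polynomial $H$ of degree at most $b$ in independent standard normals satisfies $\|H\|_4\le3^{b/2}\|H\|_2$ and $\Pr(|H|>t\|H\|_2)\le C_b\exp(-c_bt^{2/b})$~\cite[Chapters 5 and 6]{Jan}. The first inequality also holds for independent uniform signs~\cite[Chapter 9]{OD}.
\item[(F2)] Integrating out one variable of a log-concave function leaves a log-concave function~\cite{Pre}.
\item[(F3)] If $\nu$ has density in $[1/2,3/2]$ with respect to $N(0,1)$, then $\mathsf W_2^2(\nu',\nu)\le C\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$, where $\mathsf W_2$ is the quadratic Wasserstein distance. This follows because $\nu$ inherits the Gaussian logarithmic Sobolev inequality~\cite{HS}, which implies the transport inequality~\cite{OV,BGL}.
\end{enumerate}

\subsection{Feedback sources are pseudorandom}

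We begin with the general statement from which parts (a) and (b) of Theorem~\ref{thm:lower} follow.

Put $J=\lfloor k/2^\ell\rfloor$ and $D=\lfloor d/(\ell J)\rfloor$, so that $\ell D\ge d/k$. Arrange the inputs into $J$ blocks, each an $\ell\times D$ array. Leftover inputs are always independent standard normals.

A \emph{secret} $s\in[D]^\ell$ marks one entry in each row of an array. The blocks have independent uniform secrets, which are the same for all examples. For a level $B$ chosen later, $\bar t$ denotes $t$ clipped to $[-B,B]$. Let $m_j$ be the product of the marked entries of block $j$, and let $\bar m_j$ be the product of their clipped values.

An array $z\in\{\pm1\}^{\ell\times D}$ is \emph{planted} with secret $s$ if it has density $1+\frac12\prod_az_{a,s_a}$ with respect to the uniform distribution. A test has \emph{advantage} $\rho$ if its probability of accepting independent planted arrays, with a common uniform secret, exceeds its probability of accepting uniform arrays by at least $\rho$. The next lemma is the usual reduction from search to decision.

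\begin{lemma}\label{lem:search}
A test with advantage $\rho$ and running time $T\ge d$ yields an algorithm for noisy $\ell$-parity on at most $\ell D$ variables that runs in time $O(T\rho^{-2}\log^2d)$.
\end{lemma}

\begin{proof}
Pad the instance to $\ell D$ variables and arrange them in an array at random. With probability at least $\ell!/\ell^\ell$, each row holds one variable of the parity. Multiplying the first row by the label then produces planted arrays. Randomly permuting each row, afresh for each run of the test, makes the secret uniform.

Now replace a chosen set of entries by fresh signs. The arrays become uniform if the set contains a marked entry, and otherwise their law is unchanged. So $O(\rho^{-2}\log d)$ runs of the test, compared with runs on uniform arrays, decide which case holds, with error probability at most $d^{-2}$. Binary search in each row finds the secret. Check the answer on fresh examples, and repeat the whole procedure $O(1)$ times.
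\end{proof}

\begin{lemma}\label{lem:convert}
Given $t$ with $|t|B^\ell\le1/2$, an array $z$ can be converted into a real array in time $O(D)$, without knowledge of the secret, with the following effect. A planted $z$ gives density $1+t\bar m$ with respect to the Gaussian, where $\bar m$ is the product of the clipped marked entries. A uniform $z$ gives a standard Gaussian array.
\end{lemma}

\begin{proof}
Multiply the first row by a random sign with mean $2tB^\ell$. A uniform array stays uniform, and a planted array acquires density $1+tB^\ell\prod_az_{a,s_a}$. Then draw each entry $x_{a,i}$ independently from the density $\varphi(u)(1+z_{a,i}\bar u/B)$. The resulting density with respect to the Gaussian is $\E_z\prod_{a,i}(1+z_{a,i}\bar x_{a,i}/B)$. Expanding the product gives both claims.
\end{proof}

Let $\lambda B^{\ell+1}\le1/2$, and let $F$ be a map computable in constant time. A \emph{feedback source} generates an example $(x,U_J)$ as follows. It draws $U_J\sim N(0,1)$. Then, for $j=J,\dots,1$, it draws block $j$ with density $1+\lambda\bar U_j\bar m_j$ with respect to the Gaussian, and sets
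\[
U_{j-1}=F(U_j,\ \text{marked entries of block }j).
\]

\begin{theorem}\label{thm:generic}
Suppose that an algorithm running in time $T$ does one of the following with examples from a feedback source.
\begin{enumerate}
\item[(i)] It distinguishes them from standard Gaussian vectors in $\R^{d+1}$ with advantage $1/2$.
\item[(ii)] With probability at least $0.6$, it returns $\hat f$ with $\E\min\{(U_J-\hat f(x))^2,9\}\le0.9$.
\end{enumerate}
Then noisy $\ell$-parity on $\lfloor d/k\rfloor$ variables can be solved in time $O(TJ^2\log^2d)$.
\end{theorem}

\begin{proof}
Assume (i). Let $\mathcal H_i$ be the source that generates $U_J$ and the blocks $j>i$ as above, and fills the blocks $j\le i$ with independent standard normals. Then $\mathcal H_0$ is the feedback source and $\mathcal H_J$ is standard Gaussian.

Given arrays to test, choose $i\in[J]$ uniformly and choose secrets for the blocks $j>i$. To make an example, run the source until it reaches $U_i$, which uses only those secrets. Make block $i$ from a given array by Lemma~\ref{lem:convert}, with $t=\lambda\bar U_i$. Fill the remaining blocks with standard normals. Planted arrays produce $\mathcal H_{i-1}$, and uniform arrays produce $\mathcal H_i$. Averaging over $i$ gives a test with advantage $1/(2J)$, and Lemma~\ref{lem:search} applies.

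Now assume (ii). If $U_J$ is independent of $x$, every predictor has clipped loss at least $\E\min\{U_J^2,9\}>0.99$, because the normal density is symmetric and unimodal. A constant number of fresh examples separates loss $0.9$ from loss $0.99$ with probability $0.99$. This gives (i).
\end{proof}

All three hard instances use the same building block. Let $h_j$ be the sum of the products over all nonempty proper subsets of the marked entries of block $j$, and put
\[
g_j=m_j+2\theta h_j .
\]
Since $\theta\le c$, we have $\|g_j\|^2\le2$. Every nonempty subset of the marked entries has coefficient at least $2\theta$ in $g_j$. Hence $\sum_ja_jg_j\in\cF(k,\theta)$ whenever $\sum_ja_j^2\le1$. In parts (a) and (b) we take $\alpha=\sqrt{1-\lambda^2}$ and
\begin{equation}\label{eq:f}
f=\lambda\sum_{j=1}^J\alpha^{J-j}g_j\in\cF(k,\theta).
\end{equation}

\subsection{Dependence: proof of Theorem~\ref{thm:lower}(a)}

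It suffices to treat $\epsilon=1/2$. We may assume $T\le d^{\ell+1}$, since otherwise exhaustive search meets the claimed time bound. Set
\[
B=(\log d)^{4\ell},\qquad \lambda=\frac{\log d}{\sqrt J},\qquad \beta=\frac{\eta}{10}.
\]
In this subsection, $\tO$ hides powers of $\log d$ that depend only on $\ell$. By the hypothesis on $\eta$, each of the finitely many quantities $\tO(\theta+\lambda)$ below is at most $\beta$. In particular, $\lambda B^{\ell+1}\le1/2$.

Use the feedback source with $U_{j-1}=(U_j-\lambda g_j)/\alpha$, and call its law $Q$. Then
\begin{equation}\label{eq:rec}
U_j=\alpha U_{j-1}+\lambda g_j,\qquad U_J=f(x)+\alpha^JU_0 .
\end{equation}

\paragraph{Step 1: the density.}
Let $\Gamma_i$ be the law under which $U_i$ and the blocks $j>i$ are independent and standard Gaussian, with $U_j$ for $j>i$ defined by~\eqref{eq:rec}. Change variables from $U_J$ to $U_i$, with the blocks held fixed. The Jacobian is $\alpha^{J-i}$. So the $Q$-law of $U_i$ and the blocks $j>i$ has density
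\[
L_i=\prod_{j>i}\alpha\,\frac{\varphi(U_j)}{\varphi(U_{j-1})}\,(1+\lambda\bar U_j\bar m_j)
\]
with respect to $\Gamma_i$. Where no clipping occurs, $\log L_i$ equals
\[
\Psi_i=\sum_{j>i}\Big[\log\alpha+\tfrac12(U_{j-1}^2-U_j^2)+\log(1+\lambda U_jm_j)\Big].
\]

Suppose the marked entries and the $U_j$ have modulus $\tO(1)$. We allow them to be complex. Writing $u=U_{j-1}$ and dropping the index $j$ from $g_j$ and $m_j$, we have
\begin{align*}
\log\alpha&=-\tfrac12\lambda^2+O(\lambda^4),\\
\tfrac12(u^2-U_j^2)&=\tfrac12\lambda^2(u^2-g^2)-\alpha\lambda ug,\\
\log(1+\lambda U_jm)&=\alpha\lambda um+\lambda^2mg-\tfrac12\lambda^2m^2u^2+\tO(\lambda^3).
\end{align*}
Since $g-m=2\theta h_j$, the $j$th summand of $\Psi_i$ is
\[
-2\theta\lambda h_ju-\tfrac12\lambda^2(m_j^2-1)(u^2-1)+\tO\big(\lambda^2(\theta+\lambda)\big).
\]

Define the six sums
\[
M_i^{\phi,b}=\sum_{j>i}\phi_jU_{j-1}^b,\qquad \phi\in\{h,\ m^2-1\},\quad b\in\{0,1,2\}.
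\]
Because $\lambda\sqrt J=\log d$, we obtain the following implication under the same bounds on the moduli:
\begin{equation}\label{eq:small}
\text{if every }M_i^{\phi,b}\text{ is }\tO(\sqrt J),\quad\text{then}\quad|\Psi_i|\le\tO(\theta+\lambda)\le\beta .
\end{equation}

\paragraph{Step 2: a set that is typical under both laws.}
Let $E_*$ be the event that all marked entries lie in $[-B,B]$. Let $E_i$ be the event that $|U_i|\le B$ and that $|M_i^{\phi,b}|\le B\sqrt J$ for all six sums. Put
\[
\cG=E_*\cap E_0\cap\dots\cap E_J ,
\]
regarded as a set of points $v=(U_0,x)\in\R^{d+1}$. We claim that
\begin{equation}\label{eq:typ}
\Gamma_0(\cG^c)\le\omega\quad\text{and}\quad Q(\cG^c)\le\omega,\qquad\text{where }\omega=e^{-c\log^2d}.
\end{equation}

Under $\Gamma_0$ or $\Gamma_i$, each $\phi_j$ has mean zero and is independent of $U_{j-1}$ and of the blocks below $j$. The terms of $M_i^{\phi,b}$ are therefore orthogonal. Also $\|U_j\|_2^2\le2$. So $U_i$ and $M_i^{\phi,b}/\sqrt J$ are Gaussian polynomials of degree at most $4\ell$ and norm $O(1)$. By (F1), $E_i$ fails with probability at most $Ce^{-c\log^2d}$ under both $\Gamma_0$ and $\Gamma_i$. A union bound gives the first part of~\eqref{eq:typ}.

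Under $Q$, the absolute values of the inputs have the same law as under $\gamma$, because $\bar m_j$ is odd in each marked entry. This bounds $Q(E_*^c)$.

If $E_*$ holds and $\cG$ fails, let $i$ be the largest index for which $E_i$ fails. Then no clipping occurs in $L_i$, and $|U_i|\le2B$ when $i<J$. Each $M_i^{\phi,b}$ differs from $M_{i+1}^{\phi,b}$ by $\tO(1)$. Hence $L_i\le e^\beta\le2$ by~\eqref{eq:small}; for $i=J$ we have $L_J=1$. This bound uses $E_*$ only for the blocks $j>i$, so index $i$ contributes $Q$-probability at most $2\Gamma_i(E_i^c)$. Summing over $i$ proves~\eqref{eq:typ}.

\paragraph{Step 3: the log-density is small on complex balls.}
Fix $v\in\cG$ and $\zeta\in\mathbb C^{d+1}$ with $|\zeta|\le2$. Use primes for values at $v+\zeta$, and let $\zeta_j$ be the part of $\zeta$ in block $j$. Both $|g_j'-g_j|$ and $|\phi_j'-\phi_j|$ are $\tO(|\zeta_j|)$, and $\sum_j|\zeta_j|\le2\sqrt J$.

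Put $\delta_j=U_j'-U_j$. Then $|\delta_0|\le2$ and $\delta_j=\alpha\delta_{j-1}+\lambda(g_j'-g_j)$. Since $1-\alpha\le\lambda^2$, it follows that
\begin{equation}\label{eq:tv}
\max_j|\delta_j|=\tO(1),\qquad \sum_j|\delta_j-\delta_{j-1}|=\tO\big(J\lambda^2+\lambda\sqrt J\big)=\tO(1).
\end{equation}
Expand
\[
(M_0^{\phi,b})'=\sum_j(\phi_j'-\phi_j)(U_{j-1}')^b+\sum_{a=0}^b\binom ba\sum_j\phi_jU_{j-1}^a\,\delta_{j-1}^{\,b-a}.
\]
The first sum is $\tO(\sqrt J)$. In the other sums, the partial sums of $\phi_jU_{j-1}^a$ are the $M_i^{\phi,a}$, which are at most $B\sqrt J$ in absolute value. The multipliers $\delta_{j-1}^{\,b-a}$ have size and total variation $\tO(1)$, by~\eqref{eq:tv}. Summation by parts shows that these sums are also $\tO(\sqrt J)$.

On this ball $|\lambda U_j'm_j'|\le1/2$, so $\Psi:=\Psi_0$ is analytic there. By~\eqref{eq:small}, $|\Psi|\le\beta$ on the complex ball of radius $2$ around every point of $\cG$.

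\paragraph{Step 4: a log-concave modification.}
Let $v\in\cG$. By Cauchy's estimate, the $a$th Taylor coefficient of $\Psi$ at $v$ in any unit direction is at most $\beta2^{-a}$ in modulus. Thus $|\nabla\Psi(v)|\le\beta/2$. Define the paraboloid
\[
q_v(w)=\Psi(v)+\nabla\Psi(v)\cdot(w-v)+3\beta|w-v|^2 .
\]
For every $w\in\cG$ we have $\Psi(w)\le q_v(w)$. When $|w-v|\le1$, this follows from the Taylor series. When $|w-v|>1$, it follows from $|\Psi|\le\beta$ on $\cG$ and the gradient bound. Now set
\[
\tilde\Psi=\min\Big\{\beta,\ \inf_{v\in\cG}q_v\Big\}\qquad\text{on }\R^{d+1}.
\]
This function equals $\Psi$ on $\cG$ and takes values in $[-2\beta,\beta]$. Moreover $\tilde\Psi(w)-3\beta|w|^2$ is concave, as an infimum of concave functions.

Let $\tilde Q$ have density $e^{\tilde\Psi}/Z$ with respect to $\Gamma_0$, where $Z$ is the normalizing constant. On $\cG$ we have $e^{\tilde\Psi}=L_0$. So~\eqref{eq:typ} gives $|Z-1|\le2\omega$, and the total variation distance between $Q$ and $\tilde Q$ is $O(\omega)$.

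Since $\omega=o(\eta)$, the density of $\tilde Q$ with respect to $\Gamma_0$ lies in $[1-\eta,1+\eta]$. Also $\tilde Q$ is $(1-6\beta)$-strongly log-concave. Let $P$ be its marginal on $x$. Then $|dP/d\gamma-1|\le\eta$, and by (F2), $P$ is $(1-\eta)$-strongly log-concave.

\paragraph{Step 5: running the learner.}
Give the learner the examples $(x,U_J+\xi)$, with fresh $\xi\sim N(0,\sigma^2)$. On $\cG$, equation~\eqref{eq:rec} gives
\[
|U_J-f(x)|\le B\alpha^J\le Be^{-(\log^2d)/2}.
\]
So each example is within total variation distance $O(\omega+B\alpha^J/\sigma)=o(d^{-\ell-1})$ of a valid example $(x,f(x)+\xi)$ with $x\sim P$.

With probability $2/3-o(1)$, the learner therefore returns $\hat f$ with $\E_P(\hat f-f)^2\le1/2$. The clipped loss is bounded and Lipschitz, so under $Q$ it is at most $1/2+o(1)$. Theorem~\ref{thm:generic}(ii) completes the proof.\qed

\subsection{Model error: proof of Theorem~\ref{thm:lower}(b)}

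Set $B=\log J$ and $\lambda^2=(\log J)/J$. For $k\ge C$ we have $\lambda B^{\ell+1}\le1/2$. Clipping changes a standard normal, or a product of $\ell$ of them, by at most $\lambda^3$ in $L^4$.

For $|t|\le1/(2B)$, let $\nu_t$ have density $\varphi(u)(1+t\bar u)$ and distribution function $\Phi_t$. Use the feedback source with
\[
t_j=\lambda\bar m_j,\qquad U_{j-1}=\Phi^{-1}\big(\Phi_{t_j}(U_j)\big).
\]

\paragraph{The inputs are exactly Gaussian.}
Suppose $U_j$ is standard normal and independent of the blocks above $j$. Since $\E\bar U_j=0$, block $j$ is standard Gaussian and independent of those blocks. Given the blocks $j,\dots,J$, the law of $U_j$ is $\nu_{t_j}$. So $U_{j-1}$ is standard normal and independent of these blocks. By downward induction, $x\sim\gamma$, and $U_0$ is standard normal and independent of $x$. Each step is invertible, so $U_j$ is a function of $U_0$ and the blocks $1,\dots,j$.

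\paragraph{The recursion is nearly linear.}
Let $p_t$ be the density of $N(t,1-t^2)$ with respect to $N(0,1)$. A Gaussian integral gives
\[
\|p_t\|^2=(1-t^4)^{-1/2}\exp\!\Big(\frac{t^2}{1+t^2}\Big)=1+t^2+O(t^6).
\]
The projection of $p_t$ onto affine functions is $1+tu$, so $\|p_t-1-tu\|^2=O(t^6)$. By (F3) and the inequality $\mathrm{KL}\le\chi^2$,
\[
\mathsf W_2^2\big(N(t,1-t^2),\nu_t\big)\le C\|p_t-1-t\bar u\|^2\le C(t^6+t^2\lambda^6).
\]
Given $t_j$, the variable $\sqrt{1-t_j^2}\,U_{j-1}+t_j$ has law $N(t_j,1-t_j^2)$ and is an increasing function of $U_j$. Monotone couplings are optimal on the line, and $\E t_j^6=O(\lambda^6)$. So this variable is within $O(\lambda^3)$ of $U_j$ in $L^2$. Expanding the square root gives
\[
U_j=\alpha U_{j-1}+\lambda m_j-\tfrac12\lambda^2(m_j^2-1)U_{j-1}+Z_j,\qquad \|Z_j\|_2=O(\lambda^3).
\]

\paragraph{The label is close to $f$.}
The terms $(m_j^2-1)U_{j-1}$ are orthogonal and have norm $O(1)$. We also have
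\[
\sum_j\alpha^{2(J-j)}\le\lambda^{-2},\qquad \sum_j\alpha^{J-j}\le2\lambda^{-2},\qquad \alpha^J\le J^{-1/2}.
\]
Unrolling the recursion shows that $U_J$ is within $O(\lambda)$ of $\lambda\sum_j\alpha^{J-j}m_j$ in $L^2$. That sum is within $O(\theta)$ of the polynomial $f$ in~\eqref{eq:f}. Therefore
\[
\E(U_J-f(x))^2=O\big(\theta^2+k^{-1}\log k\big)\le1/20 .
\]

Give the learner the labels $y=\sqrt{2\epsilon}\,U_J$. This is a valid instance of (b), with target $\sqrt{2\epsilon}\,f$. After rescaling, a successful output satisfies $\|\hat f-f\|^2\le1/2$. Then
\[
\E(U_J-\hat f(x))^2\le\big(\sqrt{1/2}+\sqrt{1/20}\big)^2<0.9,
\]
and Theorem~\ref{thm:generic}(ii) applies.\qed

For $\theta=0$ and $y=U_J$, the best $k$-sparse polynomial has squared loss $O(k^{-1}\log k)$, while reaching loss $0.9$ solves noisy parity. This is the bound on the approximation ratio stated in the introduction.

\subsection{Sample size: proof of Theorem~\ref{thm:lower}(c)}

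Set $\lambda^2=8\epsilon/J$, $B=\log(1/\lambda)$ and $f=\lambda\sum_jg_j\in\cF(k,\theta)$. For $k\ge C$ we have $\lambda B^{\ell+1}\le1/2$. Clipping changes a standard normal, or any $m_j$, by at most $\lambda^2$ in $L^2$.

We build a test for Lemma~\ref{lem:search}. Choose $i\in[J]$ uniformly, and choose secrets for all the other blocks. To make an example, draw $U\sim N(0,1)$ and make block $i$ from a given array by Lemma~\ref{lem:convert}, with $t=\lambda\bar U$. Fill the other blocks with standard normals. Give the learner the label
\[
y=U+\lambda\sum_{j\ne i}g_j .
\]

\paragraph{The examples are nearly valid.}
Suppose the arrays are planted. Then $(x,U)$ has density $L'=1+\lambda\bar U\bar m_i\ge1/2$ with respect to the Gaussian. In a valid example, $U$ would equal $t+\xi$ with $t=\lambda g_i$, and the density would be $L=e^{tU-t^2/2}$.

Under both laws, some marked entry of block $i$ falls outside $[-B,B]$ with probability $O(\lambda^4)$. Otherwise $|t|\le1$ and $\bar m_i=m_i$, and
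\[
\E_U(L-1-tU)^2=e^{t^2}-1-t^2\le t^4 .
\]
Also $1+tU-L'=2\lambda\theta h_iU+\lambda m_i(U-\bar U)$. Since $(\sqrt L-\sqrt{L'})^2\le2(L-L')^2$, the squared Hellinger distance per example is $O(\lambda^4+\lambda^2\theta^2)$. By the hypothesis on the sample size, the whole training set is within total variation distance $0.01$ of a valid one.

On valid data, $i$ is independent of $(f,\hat f)$. When the learner succeeds, $\|\hat f\|\le3$, and Bessel's inequality gives
\[
\sum_j\big(\langle\hat f,m_j\rangle-\lambda\big)^2\le\epsilon=J\lambda^2/8 .
\]
So $\langle\hat f,m_j\rangle\ge\lambda/2$ for at least half of the blocks. Hence, in the simulation, with probability at least $1/3-0.01$ we have both $\|\hat f\|\le3$ and $\langle\hat f,m_i\rangle\ge\lambda/2$.

\paragraph{The test.}
In that event, a fresh simulated pair $(x,U)$ satisfies
\[
\E[\hat f(x)U]=\lambda\,\E[U\bar U]\,\langle\hat f,\bar m_i\rangle\ge\lambda^2/8,\qquad \E[\hat f(x)^2U^2]=O(1).
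\]
An average of $C\lambda^{-4}$ such products is then positive with probability at least $0.99$. Accept if ten independent averages are all positive. On planted arrays, the test accepts with probability more than $1/4$.

On uniform arrays, $U$ is symmetric and independent of $x$, so the test accepts with probability at most $2^{-10}$. The test thus has constant advantage. It runs in time $O(T\lambda^{-4})$, and Lemma~\ref{lem:search} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Each epoch scores $O(kd)$ candidates at constant cost per example, which gives the running time.

Consider an epoch that starts with residual $r=f-\hat f$, where $\|r\|\le2$. By (F1), every random variable whose mean is estimated has second moment $O(1)$. Apply the median-of-means bound, with a union bound over all sets of size at most $\ell$. With probability $1-\delta/R$, every $\hat W_A$ and $\hat V_A$ is within $C\tau$ of its population value. Assume this event, and write $p=dP/d\gamma$.

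\paragraph{Errors in the weights.}
We have
\[
W_A-f_A=\E_\gamma[(p-1)\,r\,x_A]+\E_\gamma\big[p\,\E[e\mid x]\,x_A\big].
\]
By Bessel's inequality, every family $\mathcal A$ of $O(k)$ sets satisfies
\begin{equation}\label{eq:e1}
\sum_{A\in\mathcal A}(\hat W_A-f_A)^2\le\mathcal E_1:=C\big(\eta^2\|r\|^2+\Delta+k\tau^2\big).
\end{equation}

\paragraph{Errors in the SSM scores.}
Since $\psi$ is even, $\E_\gamma[x_Sx_{S'}\psi_A]=0$ for $S\ne S'$. For $S=S'$, this expectation is $1$ if $A\subseteq S$ and $0$ otherwise. Hence
\[
\E_\gamma[r^2\psi_A]=I_A(r).
\]
The independent noise does not affect the covariance, so $V_A=\Cov((r+e)^2,\psi_A)$.

Let $\mathcal A$ be a family of $O(k)$ nonempty sets, and let $\Xi=\sum_{A\in\mathcal A}\pm\psi_A$, with arbitrary signs. Under $\gamma$, the $\psi(x_i)$ are fixed multiples of independent uniform signs. So $\E_\gamma\Xi=0$ and $\|\Xi\|_\infty\le Ck$, and (F1) gives $\|\Xi\|_4\le C\sqrt k$. By H\"older's inequality and (F1),
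\begin{align*}
\big|\Cov_P(r^2,\Xi)-\E_\gamma[r^2\Xi]\big|&\le C\eta\sqrt k\,\|r\|^2,\\
|\Cov(re,\Xi)|&\le C\sqrt{k\Delta}\,\|r\|,\\
|\Cov(e^2,\Xi)|&\le Ck\Delta .
\end{align*}
Choose the signs to agree with those of $V_A-I_A(r)$. This gives
\begin{equation}\label{eq:e2}
\sum_{A\in\mathcal A}\big|\hat V_A-I_A(r)\big|\le\mathcal E_2:=C\big(\eta\sqrt k\,\|r\|^2+\sqrt{k\Delta}\,\|r\|+k\Delta+k\tau\big).
\end{equation}

\paragraph{Missed monomials.}
Call $S\in\supp f$ \emph{missed} if it is not among the sets used to form $\tilde f$. Such an $S$ lies outside $\supp\hat f$, so $f_S=r_S$. List the elements of $S$ in increasing order. The shortest prefix that is not a parent was a candidate, and it was rejected.

Let $\mathcal D_a$ be the collection of these rejected prefixes of size $a$, so that $|\mathcal D_a|\le k$. Then
\begin{equation}\label{eq:miss}
\sum_{S\text{ missed}}f_S^2\le\sum_{a=1}^\ell\ \sum_{A\in\mathcal D_a}\min\{I_A(f),I_A(r)\}.
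\end{equation}

If $\mathcal D_a$ is nonempty, then $|\cP_a|=K$. At most $2^{\ell+1}k$ sets are contained in a monomial of $f$ or of $\hat f$. So at least $k$ members $A'$ of $\cP_a$ have $f_{A'}=I_{A'}(r)=0$. Match each $A\in\mathcal D_a$ to a different such $A'$. The score of $A$ is at most the score of $A'$.

For the weight heuristic, this gives
\[
|f_A|\le|\hat W_A-f_A|+|\hat W_{A'}-f_{A'}| .
\]
By~\eqref{eq:e1} and the bound $I_A(f)\le\theta^{-2}f_A^2$, the right side of~\eqref{eq:miss} is at most $C\theta^{-2}\mathcal E_1$. For the SSM heuristic, it gives
\[
I_A(r)\le|\hat V_A-I_A(r)|+|\hat V_{A'}-I_{A'}(r)| .
\]
By~\eqref{eq:e2}, the right side of~\eqref{eq:miss} is at most $C\mathcal E_2$.

\paragraph{Contraction.}
The quantity $\|\tilde f-f\|^2$ is at most $\mathcal E_1$ plus the missed mass. Pruning gives the closest $k$-sparse polynomial to $\tilde f$, so the new residual $r'$ satisfies $\|r'\|\le2\|\tilde f-f\|$.

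Let $b\le1$ be the bound claimed in (i) or (ii). Use the hypothesis on $\eta$, and in case (ii) split the term $\sqrt{k\Delta}\,\|r\|$ by the inequality of arithmetic and geometric means. For suitable constants,
\[
\|r'\|^2\le\tfrac12\|r\|^2+\tfrac14b .
\]
The condition $\|r\|\le2$ holds at the start and is preserved. With probability $1-\delta$, after $R$ epochs we therefore have $\|r\|^2\le4/n+b/2$. Since $b\ge C/n$, the error is at most $\frac32\|r\|^2\le b$.

Finally, suppose every monomial is a candidate and the weight score is used. Then each missed $S$ is itself a rejected candidate. The matching argument bounds the missed mass by $C\mathcal E_1$ directly, which proves the remark after Theorem~\ref{thm:upper}.\qed

\end{document}
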